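# Tangent Bundle Neural Networks under Uniformly Small Metric Distortions: One-Sided Stability and a Classification of the Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent bundle neural networks (TNNs) filter vector fields with the Connection Laplacian $\Delta$. We determine how they behave when the metric of a closed manifold of dimension $d\ge2$ is replaced by a smooth metric at small uniform distance $\delta$, with no bound on its derivatives or curvature. First, the quadratic form of the resolvent $(1-\Delta)^{-1}$ can increase by at most $O(\delta)$, so no eigenvalue can drop in the limit. Second, the possible limits as $\delta\to0$ form exactly the norm closure of the damped resolvents $(1-\Delta+V)^{-1}$, where $V$ is a smooth matrix potential with $0\le V\le\frac12(\operatorname{tr}V)I$. No smooth metric connection other than the Levi-Civita connection occurs. Third, finitely many eigenvalues decide whether all TNNs transfer. For $d\le3$, their shift determines the resolvent error up to constant factors and an additive $O(\delta)$.

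## 1. Introduction

A convolutional architecture on a curved domain is seldom run on the exact geometry for which it was designed. Shapes are reconstructed from measurements, and a network trained on one shape is applied to another. Such shapes may agree closely in lengths and angles while their curvatures are unrelated. For scalar signals this is harmless, because the Dirichlet energy contains no derivative of the metric. Vector fields are different. The TNNs of Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1, 2], which are continuous counterparts of sheaf neural networks [3, 4], are built on parallel transport, and parallel transport depends on derivatives of the metric. Stability and transferability are left as future directions in [1]. We ask what can become of a TNN when the metric changes by a uniformly small amount.

**Related Works.** The convergence results for sheaf Laplacians [5, 6] and for networks built on them [1, 2, 7] concern samples of one fixed bundle. Stability has been studied for graph and manifold neural networks [8, 9], for parallel transport convolution [10], and for neural operators built on the Hodge Laplacian [11]. Dodziuk proved that Hodge eigenvalues are continuous under uniform convergence of metrics [12].

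For the Connection Laplacian, the closest results that we know assume curvature bounds. Honda proved spectral convergence for noncollapsed manifolds with two-sided Ricci bounds [13]; see also [14, 15]. Under lower Ricci bounds, a weak definition of the covariant derivative through scalar test functions [16] gives lower semicontinuity results [17, 18]. We use the same idea of testing with scalar functions.

Potentials that appear in a limit are classical in homogenization [19, 20]. Our penalized cell problems follow the approach of [21], and [22] is a model for describing the closure of a class of energies. A potential also appears in the discretization of bundles in [23]. Our one-sided behavior resembles that of scalar curvature under uniform limits [24, 25].

**Contributions.** We work on a fixed closed connected manifold of dimension $d\ge2$, with smooth metrics uniformly close to a reference metric. We make no assumption on their curvature.

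- We prove a one-sided Lipschitz bound for the resolvent and for all eigenvalues of the Connection Laplacian (Theorem 1).
- We classify the limits of tangent bundle filters and TNNs. They are generated by damping potentials whose largest eigenvalue is at most the sum of the others. All of them occur, even for submanifolds that converge in $C^1$ in high codimension (Theorem 2).
- We bound the resolvent error from both sides in terms of $\delta$ and finitely many eigenvalues. The bounds match for $d\le3$, and the upper bound extends to TNNs with regular filters (Theorem 3).

**Paper Outline.** Section 2 fixes the setting. Sections 3, 4 and 5 treat one-sided stability, limits and transferability. Section 6 specializes the results to the sphere, and Section 7 concludes. The proofs are in the Appendix.

## 2. Preliminary Definitions

**Manifolds and Signals.** Let $\mathcal M$ be a closed connected smooth manifold of dimension $d\ge2$. All metrics are smooth. We fix a reference metric $g$, with Riemannian measure $\mu$ and Levi-Civita connection $\nabla$. A signal is an element of the space $L^2$ of square-integrable vector fields. Unmarked norms, inner products and adjoints refer to $g$. The Sobolev space $H^1$ has norm $\|X\|_1^2=\|\nabla X\|^2+\|X\|^2$. Constants $C$ depend only on $(\mathcal M,g)$ unless stated otherwise.

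**Connection Laplacian.** Let $\Delta=-\nabla^*\nabla$, with orthonormal eigenfields $\Delta\phi_i=-\lambda_i\phi_i$ and $0\le\lambda_1\le\lambda_2\le\cdots$. We write
$$R=(1-\Delta)^{-1}=\int_0^\infty e^{-t}e^{t\Delta}\,dt,\qquad r_i=\frac1{1+\lambda_i}.$$

**Filters and Networks.** A filter is an operator $f(R)$ with $f\in C[0,1]$. It is *regular* if $f\in C^2[0,1]$. The convolutions $\int_0^\infty\tilde h(t)e^{t\Delta}dt$ of [1] with integrable $\tilde h$ are filters with $f(0)=0$. The finite impulse response filters $\sum_{k=0}^{K-1}h_ke^{k\Delta}$ are regular.

A TNN $\Psi_g$ is a finite stack of layers
$$F^u_{l+1}=\sigma_g\Big(\sum_q f^{u,q}_l(R)F^q_l\Big).\tag{1}$$
Here $\sigma_g$ is a continuous map that sends each tangent space to itself, fixes $0$, and is uniformly Lipschitz on the tangent spaces. If $S$ is self-adjoint with spectrum in $[0,1]$, then $\Psi[S]$ denotes the network (1) with $R$ replaced by $S$.

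***Definition 1. (Distortion)*** The distortion of a metric $g'$ is
$$\delta=\delta(g')=\sup_{|v|_g=1}|g'(v,v)-1|.$$

The two metrics have the same square-integrable vector fields. Thus $R_{g'}=(1-\Delta_{g'})^{-1}$ acts on $L^2$, and so does the network $\Psi_{g'}$ with the same functions $f_l^{u,q}$. We write $\lambda_i(g')$ and $r_i(g')$ for the corresponding eigenvalues.

We assume that $|\sigma_{g'}(v)-\sigma_g(v)|\le C_\sigma\delta|v|$ for small $\delta$. This holds if the non-linearity does not depend on the metric. It also holds for Lipschitz radial non-linearities $\sigma_g(v)=\varrho(|v|_g)v$.

## 3. One-Sided Stability

Let $\delta\le1/2$. Write $g'(v,w)=g(Gv,w)$, and put $J=G^{-1/2}$ and $\rho=\sqrt{\det G}$. Then $J$ is a fiberwise isometry from $g$ to $g'$, and $\rho\mu$ is the measure of $g'$. We pull back the Levi-Civita connection of $g'$:
$$\nabla'Y=J^{-1}\nabla^{g'}(JY),\qquad \|Y\|_*^2=\|\nabla'Y\|^2+\|Y\|^2.$$
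The connection $\nabla'$ is compatible with $g$. The difference $\nabla'-\nabla$ can be arbitrarily large for any $\delta>0$. Nevertheless, the two connections obey nearly the same integration by parts formula.

***Proposition 1.*** There is $\delta_0=\delta_0(\mathcal M,g)\in(0,\frac12]$ such that, if $\delta\le\delta_0$, then
$$|\langle\nabla'Y,T\rangle-\langle Y,\nabla^*T\rangle|\le C\delta\,\|Y\|_*\|T\|_{H^1}\tag{2}$$
for all $Y\in H^1$ and all $H^1$ sections $T$ of $T^*\mathcal M\otimes T\mathcal M$.

***Proof.*** See Appendix A.2.

***Theorem 1.*** If $\delta\le\delta_0$, then for all $F\in L^2$ and all $i\ge1$,
$$\langle F,R_{g'}F\rangle\le\langle F,RF\rangle+C\delta\|F\|^2,\qquad r_i(g')\le r_i+C\delta.$$
In particular, $\lambda_i(g')\ge\lambda_i-C\delta(1+\lambda_i)^2$.

***Proof.*** See Appendix A.3.

The metrics $g'=(1+\delta)g$ show that the linear rate is optimal. The next section shows that there is no bound in the opposite direction, and describes exactly how such a bound fails.

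## 4. Limits of Tangent Bundle Neural Networks

***Definition 2. (Admissible Potential)*** A field $V$ of symmetric endomorphisms of $T\mathcal M$ is admissible if
$$0\le V(x)\le\tfrac12\big(\operatorname{tr}V(x)\big)I\quad\text{for all }x.\tag{3}$$
We put $S_V=(1-\Delta+V)^{-1}$. Let $\mathcal L$ be the operator norm closure of $\{S_V:V\text{ smooth and admissible}\}$.

***Theorem 2.***

1. If $\delta(g_k)\to0$, then a subsequence of $R_{g_k}$ converges in operator norm to some $S\in\mathcal L$. Along it, $\Psi_{g_k}\to\Psi[S]$ for every TNN, uniformly on bounded sets of inputs.
2. Every $S\in\mathcal L$ is the norm limit of $R_{g_k}$ for some metrics with $\delta(g_k)\to0$. If $g$ is induced by an embedding $\iota:\mathcal M\to\mathbb R^p$, the $g_k$ can be induced by smooth embeddings into $\mathbb R^{p+N(d)}$ that converge to $(\iota,0)$ in $C^1$.
3. Let $\widetilde\nabla$ be a smooth $g$-compatible connection on $T\mathcal M$, and let $W$ be a smooth field of symmetric endomorphisms. If $1+\widetilde\nabla^*\widetilde\nabla+W$ has an inverse in $\mathcal L$, then $\widetilde\nabla=\nabla$ and $W$ is admissible.

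***Proof.*** See Appendices A.4 and A.5.

On surfaces, (3) says that $V$ is a nonnegative scalar. In dimension three, it says that the eigenvalues of $V$ satisfy the triangle inequalities. In no dimension can a smooth limiting potential damp a single direction alone.

The potentials $V=cI$ with $c\ge0$ are admissible, so $0\in\mathcal L$. Hence arbitrarily small distortions can drive to zero the output of every TNN whose filters satisfy $f(0)=0$.

**Cellular Sheaves.** On a fixed smooth closed submanifold, with uniform i.i.d. samples and suitable bandwidths and normalization, each eigenvalue of the sheaf Laplacian of [5] converges in probability to the corresponding eigenvalue of the Connection Laplacian [6]. Apply this to the submanifolds in part 2, sampling each one finely enough. For every smooth admissible $V$ we obtain point clouds that converge to $\iota(\mathcal M)\times\{0\}$ in Hausdorff distance, while their sheaf eigenvalues converge to those of $\Delta-V$. Both limits hold in probability.

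## 5. Transferability

Damping can be detected from a fixed finite part of the spectrum. Choose $m_0$ such that $\lambda_{m_0}<\lambda_{m_0+1}$ and $\phi_1,\dots,\phi_{m_0}$ span every tangent space. Such an index exists because finite sums of eigenfields approximate smooth fields uniformly.

***Definition 3. (Spectral Excess)*** For a fixed $m\ge m_0$, the spectral excess of $g'$ is
$$s=s(g')=\sum_{i=1}^m\big(r_i-r_i(g')\big),\qquad s_+=\max(s,0).$$

***Theorem 3.*** Let $\theta=1$ for $d\le3$ and $\theta=2/d$ for $d\ge4$. If $\delta\le\delta_0$, then
$$\frac{|s|}{m}-C\delta\ \le\ \|R_{g'}-R\|\ \le\ C(\delta+s_+)^\theta,\tag{4}$$
where $C$ depends only on $(\mathcal M,g)$ and $m$. Every TNN with regular filters satisfies
$$\|\Psi_{g'}(F)-\Psi_g(F)\|\le C_\Psi(\delta+s_+)^\theta\|F\|,\tag{5}$$
where $C_\Psi$ also depends on the network. If $\delta(g_k)\to0$, then $\Psi_{g_k}\to\Psi_g$ uniformly on bounded sets for every TNN if and only if $\lambda_i(g_k)\to\lambda_i$ for $i\le m$.

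***Proof.*** See Appendix A.6.

This gives a way to remove the damping. Among the metrics compatible with an observed one, choose one whose first frequencies are nearly as low as possible.

***Corollary 1.*** Let $0<\beta\le\delta_0/3$ and $\delta(g')\le\beta$. Among the metrics $\hat g$ with $(1-\beta)\hat g\le g'\le(1+\beta)\hat g$, choose one for which $\sum_{i\le m}r_i(\hat g)$ is within $\beta$ of its supremum. Then every TNN with regular filters satisfies $\|\Psi_{\hat g}(F)-\Psi_g(F)\|\le C_\Psi\beta^\theta\|F\|$.

***Proof.*** We have $\delta(\hat g)\le2\beta/(1-\beta)\le3\beta$. Since $g$ is a competitor, $s(\hat g)\le\beta$. Apply (5). ∎

## 6. Results on the Unit Sphere

The experiment in [1] uses the unit 2-sphere and the field $F=(-y,x,0)$. Here $\lambda_1=\dots=\lambda_6=1<\lambda_7$. The first eigenspace consists of the rotation fields, the gradients of linear functions, and their sums. It contains $F$ and spans every tangent plane, so we may take $m=6$. The three theorems give the following.

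- Every metric with $\delta\le\delta_0$ has $\lambda_1(g')\ge1-C\delta$.
- For each $c\ge0$, there are metrics $g_k$ converging uniformly to the round metric such that $e^{t\Delta_{g_k}}F\to e^{-(1+c)t}F$ for all $t>0$.
- For $\delta\le\delta_0$, a TNN with regular filters transfers with error at most $C_\Psi\big(\delta+(\lambda_6(g')-1)_+\big)$ on inputs of unit norm.

## 7. Conclusions

Under uniform convergence of smooth metrics on a fixed closed manifold, the Connection Laplacian can acquire damping, and we identified the closure of the possible dampings. Finitely many eigenvalues detect the damping and control the transfer error of TNNs. We do not know the best exponent in (4) for $d\ge4$, or a rate for the distance from $R_{g'}$ to $\mathcal L$. It would also be useful to know whether Theorem 1 holds for tensor features of higher order.

## A. Appendix

### A.1. Reduction to a Fixed Inner Product

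Put $R'=(1+\nabla'^*\nabla')^{-1}$. The map $U=\rho^{-1/2}J$ is unitary from $L^2(g)$ to $L^2(g')$. Hence both $R'$ and $\widetilde R=U^{-1}R_{g'}U$ are self-adjoint on $L^2$.

***Lemma 1.*** We have $\|R_{g'}-R'\|+\|\widetilde R-R'\|\le C\delta$. The $i$-th largest eigenvalue of $R'$ is within $C\delta$ of $r_i(g')$.

***Proof.*** The field $Y=J^{-1}R_{g'}JF$ satisfies $a(Y,Z)=\langle\rho F,Z\rangle$ for all $Z\in H^1$. In a local $g$-orthonormal frame $(e_i)$,
$$a(Y,Z)=\int\Big(\sum_i g(\nabla'_{Je_i}Y,\nabla'_{Je_i}Z)+g(Y,Z)\Big)\rho\,d\mu.$$
This form is comparable to $\langle\cdot,\cdot\rangle_*$, so $\|Y\|_*\le C\|F\|$. It also satisfies $|a(Y,Z)-\langle Y,Z\rangle_*|\le C\delta\|Y\|_*\|Z\|_*$. Therefore $|\langle Y-R'F,Z\rangle_*|\le C\delta\|F\|\|Z\|_*$, which gives $\|Y-R'F\|\le C\delta\|F\|$. Both $J$ and $U$ are within $C\delta$ of the identity, and the first claim follows. The second follows from the min-max principle. ∎

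***Lemma 2.*** Let $S$ be self-adjoint with spectrum in $[0,1]$. If $\delta(g_k)\to0$ and $\|R_{g_k}-S\|\to0$, then $\Psi_{g_k}\to\Psi[S]$ uniformly on bounded sets. For regular filters,
$$\|\Psi_{g'}(F)-\Psi[S](F)\|\le C_\Psi\big(\delta+\|R_{g'}-S\|\big)\|F\|.$$

***Proof.*** The operator $f(R_{g'})=Uf(\widetilde R)U^{-1}$ is within $C\delta\|f\|_\infty$ of $f(\widetilde R)$. Also,
$$\|\sigma_{g'}(Z')-\sigma_g(Z)\|\le\operatorname{Lip}(\sigma_g)\|Z'-Z\|+C_\sigma\delta\|Z'\|.$$
Induction over the layers bounds the error by $C_\Psi\big(\delta+\max_f\|f(\widetilde R)-f(S)\|\big)\|F\|$, where $f$ ranges over the filters of the network.

Polynomial approximation of $f$ gives the first claim. If $f\in C^2[0,1]$, extend it to a compactly supported $C^2$ function. Its Fourier transform satisfies $\int|t||\hat f(t)|dt<\infty$. The inequality $\|e^{it\widetilde R}-e^{itS}\|\le|t|\|\widetilde R-S\|$ then gives the second claim. ∎

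### A.2. Proof of Proposition 1

By density we may take $Y$ and $T$ smooth. Raising an index with $g$, we view $T$ as a contravariant tensor. Then $\nabla^*T=-\operatorname{div}T$, where $(\operatorname{div}T)^j=\nabla_iT^{ij}$. Write $\operatorname{div}'$ for the divergence of $g'$.

Put $q=2d/(d-1)$ and $q'=2d/(d+1)$. Since $\nabla'$ is compatible with $g$, Kato's inequality $|d|Y||\le|\nabla'Y|$ holds. The scalar Sobolev inequality gives
$$\|Y\|_{L^q}\le C\|Y\|_*.\tag{6}$$

It suffices to construct a smooth contravariant tensor $T'$ with
$$\|T'-T\|_{L^2}+\|\operatorname{div}'T'-\operatorname{div}T\|_{L^{q'}}\le C\delta\|T\|_{H^1}.\tag{7}$$
Indeed, the one-form $\omega=g'(JY,\cdot)=g(G^{1/2}Y,\cdot)$ satisfies $\nabla^{g'}_v\omega=g(G^{1/2}\nabla'_vY,\cdot)$. Integration by parts for $g'$ gives
$$\int T'^{ij}(\nabla^{g'}\omega)_{ij}\,\rho\,d\mu=-\int\omega(\operatorname{div}'T')\,\rho\,d\mu.$$
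By (6), (7) and Hölder's inequality, the two sides differ from $\langle\nabla'Y,T\rangle$ and $\langle Y,\nabla^*T\rangle$, respectively, by at most $C\delta\|Y\|_*\|T\|_{H^1}$. We construct $T'$ separately for the antisymmetric and symmetric parts of $T$.

**Antisymmetric tensors.** In coordinates,
$$(\operatorname{div}T)^j=(\det g)^{-1/2}\partial_i\big((\det g)^{1/2}T^{ij}\big).$$
Thus $T'=T/\rho$ has $\operatorname{div}'T'=(\operatorname{div}T)/\rho$, and (7) holds.

**Symmetric tensors.** We use the stress-energy tensor of a function $u$ [26]. With $L_g$ the Laplace–Beltrami operator,
$$\Sigma_g(u)=\nabla u\otimes\nabla u-\tfrac12|\nabla u|^2g^{-1},\qquad\operatorname{div}\Sigma_g(u)=(L_gu)\nabla u.\tag{8}$$
The Hessian terms cancel because the connection is torsion-free. The same identity holds for $g'$.

Fix functions $u_a$ consisting of the coordinates of an embedding of $\mathcal M$ and their pairwise sums. The tensors $\nabla u_a\otimes\nabla u_a$ span the symmetric tensors at every point. Using a smooth right inverse of this bundle surjection, we can write
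$$T=c_0\,g^{-1}+\sum_{a\ge1}c_a\Sigma_g(u_a),\qquad\|c_a\|_{H^1}\le C\|T\|_{H^1}\quad(a\ge0).$$

Let $u_a'$ be a smooth solution of $\operatorname{div}(\rho G^{-1}\nabla u_a')=L_gu_a$. It exists because the right side has mean zero. The equation says that $L_{g'}u_a'=\rho^{-1}L_gu_a$, and it implies
$$L_g(u_a'-u_a)=\operatorname{div}\big((I-\rho G^{-1})\nabla u_a'\big).$$
The operator $\nabla L_g^{-1}\operatorname{div}$ is pseudodifferential of order zero, hence bounded on $L^{4d}$. Therefore $\|\nabla(u_a'-u_a)\|_{L^{4d}}\le C\delta\|\nabla u_a'\|_{L^{4d}}$. As in [27], we choose $\delta_0$ small enough to absorb a term, and obtain $\|\nabla(u_a'-u_a)\|_{L^{4d}}\le C\delta$. By (8),
$$\|\Sigma_{g'}(u_a')-\Sigma_g(u_a)\|_{L^{2d}}+\|\operatorname{div}'\Sigma_{g'}(u_a')-\operatorname{div}\Sigma_g(u_a)\|_{L^{2d}}\le C\delta.$$

Set $T'=c_0\,g'^{-1}+\sum_{a\ge1}c_a\Sigma_{g'}(u_a')$. For either metric, the inverse metric is divergence-free and $\operatorname{div}(c\Sigma)=c\operatorname{div}\Sigma+\Sigma(dc,\cdot)$. Now (7) follows from $H^1\subset L^q$ and Hölder's inequality, since $\frac12=\frac1q+\frac1{2d}$ and $\frac1{q'}=\frac12+\frac1{2d}$. ∎

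### A.3. Proof of Theorem 1

For $X,Y\in H^1$ put
$$e(Y,X)=\|\nabla'Y-\nabla X\|^2+\|Y-X\|^2,\qquad\mathfrak d(X)=\min_{Y\in H^1}e(Y,X).$$
The function $\mathfrak d^{1/2}$ is a seminorm, and $\mathfrak d(X)\le\|X\|_1^2$. Define $\pi Y\in H^1$ by
$$\langle\pi Y,Z\rangle_1=\langle\nabla'Y,\nabla Z\rangle+\langle Y,Z\rangle\quad\text{for all }Z\in H^1.$$

***Lemma 3.*** If $\delta\le\delta_0$, then for all $X,Y\in H^1$ and $F\in L^2$,
$$\|\pi Y-X\|_1^2\le e(Y,X),\qquad\|\pi Y-Y\|\le C\delta\|Y\|_*,\tag{9}$$
$$\big|\langle F,(R-R')F\rangle-\mathfrak d(RF)\big|\le C\delta\|F\|^2.\tag{10}$$

***Proof.*** The first inequality follows from
$$\langle\pi Y-X,Z\rangle_1=\langle\nabla'Y-\nabla X,\nabla Z\rangle+\langle Y-X,Z\rangle.$$
Next take $Z=RF$, so that $\|Z\|_{H^2}\le C\|F\|$. Then
$$\langle\pi Y-Y,F\rangle=\langle\nabla'Y,\nabla Z\rangle-\langle Y,\nabla^*\nabla Z\rangle.$$
Proposition 1 with $T=\nabla Z$ gives the second inequality.

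Expanding the squares gives
$$\mathfrak d(RF)-\langle F,RF\rangle=\min_Y\big(\|Y\|_*^2-2\langle\pi Y,F\rangle\big),$$
whereas
$$-\langle F,R'F\rangle=\min_Y\big(\|Y\|_*^2-2\langle Y,F\rangle\big).$$
Both $\|\pi Y\|$ and $\|Y\|$ are at most $\|Y\|_*$, so both minima are attained in the ball $\|Y\|_*\le\|F\|$. On this ball the two functionals differ by at most $C\delta\|F\|^2$. This proves (10). ∎

Since $\mathfrak d\ge0$, (10) gives $R'\le R+C\delta I$. Lemma 1 and the min-max principle give the two displayed inequalities of Theorem 1. The last claim follows from $(r_i+C\delta)^{-1}\ge r_i^{-1}-C\delta r_i^{-2}$. ∎

### A.4. Proof of Theorem 2, Part 1

**Step 1: the limit energy.** Let $\nabla^k$ and $R_k'$ be the objects $\nabla'$ and $R'$ for the metric $g_k$. Put $Q_k(Y)=\|\nabla^kY\|^2$ on $H^1$, and $Q_k=\infty$ elsewhere on $L^2$. We use the following compactness property.

> (C) If $Q_k(Y_k)+\|Y_k\|^2$ is bounded, then $(Y_k)$ is precompact in $L^2$. If moreover $Y_k\to X$ along a subsequence, then $X\in H^1$ and $\nabla^kY_k\rightharpoonup\nabla X$ along it.

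Indeed, by (9), $Y_k$ is at $L^2$ distance $o(1)$ from a bounded sequence in $H^1$. Rellich's theorem gives precompactness, and (2) identifies the weak limit.

Recall that $Q_k$ Γ-converges to $Q$ if two conditions hold. First, $Q(X)\le\liminf Q_k(Y_k)$ whenever $Y_k\to X$ in $L^2$. Second, each $X$ has a *recovery sequence* $Y_k\to X$ with $Q_k(Y_k)\to Q(X)$. Every sequence of $[0,\infty]$-valued quadratic forms on a separable Hilbert space has a Γ-convergent subsequence, and the limit is a lower semicontinuous quadratic form [28, Chs. 6, 8, 11]. We pass to such a subsequence.

Let $S_QF$ be the unique maximizer in
$$\langle F,S_QF\rangle=\max_X\big(2\langle F,X\rangle-Q(X)-\|X\|^2\big).\tag{11}$$
If $F_k\rightharpoonup F$, then $(R_k'F_k)$ is precompact by (C). The two conditions of Γ-convergence show that every limit point maximizes (11). Hence
$$F_k\rightharpoonup F\quad\Longrightarrow\quad R_k'F_k\to S_QF,\tag{12}$$
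also along subsequences. Thus $S_Q$ is self-adjoint with spectrum in $[0,1]$. It is compact, since $\|S_QF\|_1\le\|F\|$ by (C).

It follows that $\|R_k'-S_Q\|\to0$. Otherwise there would be weakly convergent unit vectors $F_k$ with $\|(R_k'-S_Q)F_k\|$ bounded below, contradicting (12). By Lemmas 1 and 2, it remains to prove that $S_Q\in\mathcal L$.

**Step 2: the defect is local.** By (C), $Q=\infty$ outside $H^1$. For $X\in H^1$ put
$$D(X)=Q(X)-\|\nabla X\|^2.$$
If $Y_k\to X$ with bounded energy, (C) gives $\|\nabla^kY_k-\nabla X\|^2=Q_k(Y_k)-\|\nabla X\|^2+o(1)$. Consequently
$$D(X)\le\liminf\|\nabla^kY_k-\nabla X\|^2\tag{13}$$
whenever $Y_k\in H^1$ and $Y_k\to X$ in $L^2$. If $D(X)<\infty$, the terms on the right converge to $D(X)$ along a recovery sequence.

So $D$ is a nonnegative quadratic form, and in particular it is convex. It is lower semicontinuous in the $H^1$ norm, and hence weakly lower semicontinuous on $H^1$.

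Let $\chi_\alpha$ be finitely many smooth functions with $\sum\chi_\alpha^2=1$. We claim that
$$\sum_\alpha D(\chi_\alpha X)\le D(X),\qquad D\Big(\sum_\alpha\chi_\alpha Z_\alpha\Big)\le\sum_\alpha D(Z_\alpha).\tag{14}$$
For smooth $\chi$ we have
$$\nabla^k(\chi Y_k)-\nabla(\chi X)=\chi(\nabla^kY_k-\nabla X)+d\chi\otimes(Y_k-X),\tag{15}$$
and the last term tends to zero in $L^2$. Applying (13) and (15) to a recovery sequence for $X$ gives the first inequality. For the second, combine recovery sequences for the $Z_\alpha$ and use $|\sum\chi_\alpha v_\alpha|^2\le\sum|v_\alpha|^2$.

**Step 3: completing a frame.** For $Z\in\mathbb R^{d\times(d-1)}$, let $\kappa(Z)$ be its smallest singular value. If $\kappa(Z)>0$, let $n(Z)$ be the unit normal to its columns with $\det(n,Z)>0$. Put $\mathcal N(Z)=\kappa(Z)n(Z)$, and $\mathcal N(Z)=0$ if $\kappa(Z)=0$.

This map is continuous, positively homogeneous of degree one, and $SO(d)$-equivariant. For a positively oriented orthonormal basis, $\mathcal N(e_2,\dots,e_d)=e_1$.

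***Lemma 4.*** The map $\mathcal N$ is 1-Lipschitz for the Frobenius norm. If $Z_2,\dots,Z_d\in H^1$ are compactly supported in an oriented coordinate ball, then
$$D\big(\mathcal N(Z_2,\dots,Z_d)\big)\le\sum_{j=2}^dD(Z_j).\tag{16}$$

***Proof.*** Along a segment $Z(t)$, the polynomial $\det(Z^TZ)$ either vanishes identically or has finitely many zeros. In the first case $\mathcal N=0$ on the segment. In the second, $n$ is smooth between the zeros and $\kappa$ is Lipschitz.

At a point where $\kappa>0$ is differentiable, take a unit vector $v$ with $|Zv|=\kappa$. Then $\dot\kappa=\langle Zv/\kappa,\dot Zv\rangle$, so $|\dot\kappa|\le|(I-nn^T)\dot Z|$. Differentiating $Z^Tn=0$ gives $Z^T\dot n=-\dot Z^Tn$. Since $\dot n$ lies in the range of $Z$, we get $\kappa|\dot n|\le|nn^T\dot Z|$. Therefore
$$\Big|\frac{d}{dt}\mathcal N(Z)\Big|^2=\dot\kappa^2+\kappa^2|\dot n|^2\le|\dot Z|^2,$$
which proves the first claim.

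Let $\mathcal N_\tau$ be the convolution of $\mathcal N$ with a radial mollifier of width $\tau$. It is smooth, 1-Lipschitz and equivariant. Equivariance gives $\mathcal N_\tau(0)=0$, and $d\mathcal N_\tau(Z)[AZ]=A\mathcal N_\tau(Z)$ for skew-symmetric $A$. Hence the chain rule for $\mathcal N_\tau$ holds for every $g$-compatible connection.

Assume that the right side of (16) is finite. Let $Y_k$ be a tuple of recovery sequences for $Z=(Z_2,\dots,Z_d)$. By (15), we may cut them off so that they are compactly supported in the ball. Then
$$\nabla^k\mathcal N_\tau(Y_k)-\nabla\mathcal N_\tau(Z)=d\mathcal N_\tau(Y_k)[\nabla^kY_k-\nabla Z]+\big(d\mathcal N_\tau(Y_k)-d\mathcal N_\tau(Z)\big)[\nabla Z].$$
The last term tends to zero in $L^2$, because its coefficient is bounded and tends to zero in measure. Thus (13) gives $D(\mathcal N_\tau(Z))\le\sum_jD(Z_j)$. Finally, $\mathcal N_\tau(Z)\rightharpoonup\mathcal N(Z)$ in $H^1$ as $\tau\to0$, and weak lower semicontinuity gives (16). ∎

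**Step 4: constructing admissible potentials.** For small $\ell>0$, cover $\mathcal M$ by the balls $B_\alpha$ of radius $\ell$ centered at a maximal $\ell/2$-separated set. Their overlap is bounded. Choose smooth $\chi_\alpha\ge0$, compactly supported in $B_\alpha$, such that
$$\sum\chi_\alpha^2=1,\qquad|d\chi_\alpha|\le C/\ell,\qquad w_\alpha:=\frac{\chi_\alpha^2}{\int\chi_\alpha^2\,d\mu}\le C\ell^{-d}.$$

On $B_\alpha$, identify vector fields with $\mathbb R^d$-valued functions through a radially parallel orthonormal frame. The componentwise derivative $\partial$ satisfies $|\partial X-\nabla X|\le C|X|$. With $\bar X_\alpha=\int w_\alpha X\,d\mu$, the Poincaré inequality reads
$$\int_{B_\alpha}|X-\bar X_\alpha|^2d\mu\le C\ell^2\int_{B_\alpha}|\partial X|^2d\mu.\tag{17}$$

For $\eta>0$ and $\xi\in\mathbb R^d$, define
$$V_\alpha(\xi)=\inf_{Y\in H^1(B_\alpha)}\Big\{D(\chi_\alpha Y)+\eta\int_{B_\alpha}\big(|\partial Y|^2+\ell^{-2}|Y-\xi|^2\big)d\mu\Big\}.\tag{18}$$
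The expression in braces is a nonnegative quadratic form in $(Y,\xi)$, so $V_\alpha$ is a nonnegative quadratic form in $\xi$. Taking $Y=0$ gives $V_\alpha(\xi)\le C\eta\ell^{d-2}|\xi|^2$.

Let $e_1,\dots,e_d$ be a positively oriented orthonormal basis, and let $Y_j$ be a competitor in (18) for $\xi=e_j$, $j\ge2$. Use $Y_1=\mathcal N(Y_2,\dots,Y_d)$ as a competitor for $e_1$. By Lemma 4 and homogeneity, each of the three terms for $Y_1$ is at most the sum of the corresponding terms for $Y_2,\dots,Y_d$. Hence
$$V_\alpha(e_1)\le\sum_{j\ge2}V_\alpha(e_j),$$
which is the upper bound in (3). Condition (3) defines a convex cone. Viewing each $V_\alpha$ as a symmetric matrix, we conclude that $V_{\eta,\ell}=\sum_\alpha w_\alpha V_\alpha$ is a smooth admissible potential. Its energy is
$$E_{\eta,\ell}(X):=\langle V_{\eta,\ell}X,X\rangle=\sum_\alpha\Big(V_\alpha(\bar X_\alpha)+\int w_\alpha V_\alpha(X-\bar X_\alpha)\,d\mu\Big).\tag{19}$$

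**Step 5: comparison with the defect.** Take $Y=X$ and $\xi=\bar X_\alpha$ in (18). By (14), (17) and the bound on $V_\alpha$,
$$E_{\eta,\ell}(X)\le D(X)+C\eta\|X\|_1^2.\tag{20}$$

Conversely, fix $\eta$ and let $\ell\to0$. Suppose that $X_\ell\rightharpoonup X$ in $H^1$ and that $E_{\eta,\ell}(X_\ell)$ is bounded. Choose competitors $Y_\alpha$ in (18) for the local means of $X_\ell$, with total error at most $\ell$. Put $Y^\ell=\sum_\alpha\chi_\alpha^2Y_\alpha$. By (14) and (19),
$$D(Y^\ell)\le\sum_\alpha D(\chi_\alpha Y_\alpha)\le E_{\eta,\ell}(X_\ell)+\ell.$$
The penalty in (18), together with (17), also gives
$$\sum_\alpha\int_{B_\alpha}\big(|\partial Y_\alpha|^2+\ell^{-2}|Y_\alpha-X_\ell|^2\big)d\mu\le C\Big(\frac{E_{\eta,\ell}(X_\ell)+\ell}{\eta}+\|X_\ell\|_1^2\Big).$$
Thus $Y^\ell-X_\ell=\sum\chi_\alpha^2(Y_\alpha-X_\ell)$ is $O(\ell)$ in $L^2$ and bounded in $H^1$. It follows that $Y^\ell\rightharpoonup X$ in $H^1$, and therefore
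$$D(X)\le\liminf_{\ell\to0}E_{\eta,\ell}(X_\ell).\tag{21}$$

Along some sequence $\ell\to0$, the forms $\|\nabla\cdot\|^2+E_{\eta,\ell}$ Γ-converge to a form $Q^\eta$. The argument of Step 1, with Rellich's theorem in place of (C), shows that $S_{V_{\eta,\ell}}\to S_{Q^\eta}$ in norm. So $S_{Q^\eta}\in\mathcal L$. By (20), (21) and $D\ge0$,
$$Q\le Q^\eta\le Q+C\eta\big(Q+\|\cdot\|^2\big).$$
Now (11) gives $(1+C\eta)^{-1}S_Q\le S_{Q^\eta}\le S_Q$. Letting $\eta\to0$ proves that $S_Q\in\mathcal L$. ∎

### A.5. Proof of Theorem 2, Parts 2 and 3

**Part 2.** Let $V$ be smooth and admissible. At a point $x$ with $V(x)\ne0$, the eigenvalues of $2V(x)/\operatorname{tr}V(x)$ lie in the polytope $\{v\in[0,1]^d:\sum v_i=2\}$. Its vertices are the zero-one vectors with exactly two ones. So $V(x)$ is a nonnegative combination of orthogonal projections of rank two.

Each such projection extends near $x$ as the projection onto $\operatorname{span}(\nabla\psi,e)$, where $\nabla\psi\ne0$ and $e$ is a unit field orthogonal to $\nabla\psi$. Using a partition of unity by squares, we can approximate $V$ uniformly by finite sums
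$$\frac18\sum_jb_j^2|\nabla\psi_j|^2\,\Pi_j.\tag{22}$$
Here $\Pi_j$ projects onto $\operatorname{span}(\nabla\psi_j,e_j)$, and $b_j$ is smooth and compactly supported in the domain of $\psi_j$ and $e_j$.

Multiplying $\psi_j$ by a constant and dividing $b_j$ by it leaves (22) unchanged. We may therefore assume that $|\nabla\psi_j|>|\nabla\psi_l|$ on $\operatorname{supp}b_j\cap\operatorname{supp}b_l$ for $j>l$. Since $\|S_V-S_W\|\le\|V-W\|_\infty$ for nonnegative potentials, a diagonal argument reduces part 2 to $S=S_V$ with $V$ equal to (22).

Fix $c>\sum_j\|b_j\|_\infty$, and set
$$g_k=g+\gamma_k,\qquad\gamma_k=\frac1k\Big(c\,g+\sum_jb_j\sin(k\psi_j)\,e_j^\flat\otimes e_j^\flat\Big).$$
For $g'=g+\gamma$, the Koszul formula and the expansion $J^{-1}\nabla J=-\frac12\nabla\gamma+O(|\gamma||\nabla\gamma|)$ give
$$g\big((\nabla'_v-\nabla_v)w,z\big)=\tfrac12\big((\nabla_w\gamma)(v,z)-(\nabla_z\gamma)(v,w)\big)+O(|\gamma||\nabla\gamma|)$$
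for unit vectors $v,w,z$. Hence $\nabla^k=\nabla+A^k+O(1/k)$ uniformly, where
$$A^k_v=\frac12\sum_jb_j\cos(k\psi_j)\,g(e_j,v)K_j,\qquad K_jw=g(\nabla\psi_j,w)e_j-g(e_j,w)\nabla\psi_j.$$
The remainder changes the resolvent by $O(1/k)$, by the comparison of forms used in Lemma 1.

We have $K_j^2=-|\nabla\psi_j|^2\Pi_j$. Since $e_j\perp\nabla\psi_j$, the terms of order $k$ in $\operatorname{div}A^k$ vanish. The phases $\psi_j$, and $\psi_j\pm\psi_l$ for $j\ne l$, have no critical points on the relevant supports. Write $A_i^k$ for the components of $A^k$ in an orthonormal frame. The Riemann–Lebesgue lemma gives, weak-$*$ in $L^\infty$,
$$A^k\rightharpoonup0,\qquad\operatorname{div}A^k\rightharpoonup0,\qquad\sum_i(A^k_i)^2\rightharpoonup-V.$$

Let $F_k\rightharpoonup F$ and $X_k=\big(1+(\nabla+A^k)^*(\nabla+A^k)\big)^{-1}F_k$. Then
$$(1-\Delta)X_k=F_k+2\sum_iA^k_i\nabla_iX_k+(\operatorname{div}A^k)X_k+\sum_i(A^k_i)^2X_k.$$
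The sequence $X_k$ is bounded in $H^1$ because $A^k$ is bounded. The equation then bounds it in $H^2$, so it is precompact in $H^1$. Every limit point $X$ solves $(1-\Delta+V)X=F$. Thus $X_k\to S_VF$. As after (12), this gives norm convergence, and $R_{g_k}\to S_V$.

The tensor $\gamma_k$ is positive definite. By Nash's theorem [29], it is induced by a smooth embedding $w_k:\mathcal M\to\mathbb R^{N(d)}$, which we translate so that it vanishes at some point. Then $(\iota,w_k)$ induces $g_k$. Also $|dw_k(v)|^2\le\delta(g_k)|v|^2$, so $w_k\to0$ in $C^1$.

**Part 3.** By part 2 and Appendix A.4, the given inverse equals $S_Q$ for a Γ-limit $Q$. Since $Q$ is convex and lower semicontinuous, Legendre duality in (11) recovers $Q$ from $S_Q$. Thus $Q$ is the form of $\widetilde\nabla^*\widetilde\nabla+W$. With $A=\widetilde\nabla-\nabla$,
$$0\le D(X)=2\langle\nabla X,AX\rangle+\|AX\|^2+\langle WX,X\rangle.$$

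Take a local orthonormal frame $(e_i)$, a smooth function $\psi$, and a cutoff $\chi\ge0$ supported in a small ball. For $X=\chi\big(\cos(t\psi)e_1+\sin(t\psi)e_2\big)$,
$$D(X)=2t\int\chi^2g(A_{\nabla\psi}e_1,e_2)\,d\mu+O(1)\qquad(t\to\pm\infty).$$
The integral must vanish for all these choices, so $A=0$. Then $D(X)=\langle WX,X\rangle$, and $W\ge0$. Finally, (16) with $Z_j=\chi e_j$ gives $g(We_1,e_1)\le\sum_{j\ge2}g(We_j,e_j)$ at every point. Hence $W$ is admissible. ∎

### A.6. Proof of Theorem 3

By min-max, $|r_i-r_i(g')|\le\|R-\widetilde R\|\le\|R-R_{g'}\|+C\delta$. This gives the lower bound in (4).

For the upper bound, Theorem 1 shows that the excess for $m_0$ is at most the excess for $m$ plus $C\delta$. So we may take $m=m_0$. Put $\epsilon=\delta+s_+$. The quantity $\|R_{g'}-R\|$ is bounded and vanishes when $\delta=0$, so we may assume that $0<\epsilon\le1$.

**Step 1: the first eigenfields have small defect.** By (10), $B=R-R'+C_0\delta I$ is nonnegative for a suitable $C_0$. Let $P$ and $P'$ be the orthogonal projections onto the first $m$ eigenvectors of $R$ and of $R'$. By Lemma 1,
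$$\big[\operatorname{tr}(PR)-\operatorname{tr}(P'R)\big]+\operatorname{tr}(P'B)=\operatorname{tr}(PR)-\operatorname{tr}(P'R')+C_0m\delta\le C\epsilon.$$
The numbers $p_i=\|P'\phi_i\|^2$ lie in $[0,1]$ and sum to $m$. Hence the bracket equals
$$\sum_{i\le m}r_i(1-p_i)-\sum_{i>m}r_ip_i\ \ge\ (r_m-r_{m+1})\sum_{i\le m}(1-p_i)=\frac{r_m-r_{m+1}}2\|P-P'\|_{HS}^2.$$
So both $\|P-P'\|_{HS}^2$ and $\operatorname{tr}(P'B)$ are at most $C\epsilon$. It follows that
$$\operatorname{tr}(PB)=\|B^{1/2}P\|_{HS}^2\le2\operatorname{tr}(P'B)+2\|B\|\|P-P'\|_{HS}^2\le C\epsilon.$$
By (10) with $F=\phi_i$, there are $Y_1,\dots,Y_m\in H^1$ with $e(Y_i,\phi_i)\le C\epsilon$. In particular, $\|Y_i\|_*\le C$.

**Step 2: all regular fields have small defect.** The $\phi_i$ span every tangent space. So there are fixed smooth fields $\Theta_i$ such that every field can be written as $X=\sum_{i\le m}c_i\phi_i$ with $c_i=g(X,\Theta_i)$. For $Y=\sum c_iY_i$,
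$$\nabla'Y-\nabla X=\sum_ic_i(\nabla'Y_i-\nabla\phi_i)+\sum_idc_i\otimes(Y_i-\phi_i),\qquad Y-X=\sum_ic_i(Y_i-\phi_i).\tag{23}$$

Suppose that $d\le3$. Kato's and Sobolev's inequalities bound $Y_i$ in $L^6$, and $\pi Y_i$ is bounded in $H^1\subset L^6$. By (9) and interpolation,
$$\|Y_i-\phi_i\|_{L^3}\le C\|\pi Y_i-\phi_i\|_1+\|Y_i-\pi Y_i\|_{L^2}^{1/2}\|Y_i-\pi Y_i\|_{L^6}^{1/2}\le C\sqrt\epsilon.$$
Since $H^2\subset L^\infty\cap W^{1,6}$, (23) gives $\mathfrak d(X)\le C\epsilon\|X\|_{H^2}^2$.

Suppose that $d\ge4$. Then (23) gives $\mathfrak d(X)\le C\epsilon\|X\|_{W^{1,\infty}}^2$. For $X\in H^2$ and $0<\tau\le1$, put $X_\tau=e^{\tau\Delta}X$. The spectral theorem and Agmon's interpolation inequality give
$$\|X-X_\tau\|_1^2\le C\tau\|X\|_{H^2}^2,\qquad\|X_\tau\|_{W^{1,\infty}}^2\le C\|X_\tau\|_{H^2}\|X_\tau\|_{H^d}\le C\tau^{1-d/2}\|X\|_{H^2}^2.$$
Taking $\tau=\epsilon^{2/d}$, we obtain
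$$\mathfrak d(X)\le2\mathfrak d(X_\tau)+2\|X-X_\tau\|_1^2\le C\epsilon^{2/d}\|X\|_{H^2}^2.$$

**Step 3: conclusion.** In both cases $\mathfrak d(RF)\le C\epsilon^\theta\|F\|^2$. Since $R-R'$ is self-adjoint, (10) gives $\|R-R'\|\le C\epsilon^\theta$. Lemma 1 yields (4), and Lemma 2 yields (5).

Finally, let $\delta(g_k)\to0$. If the first $m$ eigenvalues converge to those of $g$, then (4) and Lemma 2 give the convergence of every TNN. Conversely, $R$ is itself a one-layer TNN, with $\sigma$ the identity. Its convergence, uniformly on bounded sets, means $\|R_{g_k}-R\|\to0$. This implies the convergence of every eigenvalue. ∎
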